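\documentclass[12pt, draftcls, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\med}{med}

\begin{document}
\title{The Dynamic Wormhole Game: Unbounded Delay Amplification under Passive Two-Path Routing, and Its Mitigation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The passivity framework of Lee, Clark, Bushnell, and Poovendran measures the impact of a wormhole attack on a networked control system by the Wardrop equilibrium to which the network flows converge. They asked whether this steady state is also the outcome of a dynamic game between the network and the adversary. We show that in general it is not, and that the gap is unbounded. Consider any continuous memoryless law that moves the split of a source's traffic toward the faster of two paths. For any $M\geq 2L>0$, we construct a single-destination network with one wormhole link in which every steady state has delay at most $L$. When the wormhole alternates periodically between two arbitrarily close delays below $L$, a flow that never uses it has delay at least $M$ at all large times. Under a scaling condition satisfied by the replicator and Smith dynamics, $O(\log(M/L))$ links suffice. For the replicator dynamics, this exponential gap also holds for the average delay of a single source, although one static link can at most double the equilibrium delay of a single source. The networks are tailored to the law, and have steep delay functions and widely spread source rates. We then give a mitigation that stores one number per link. It applies to any network with time-invariant valid links, exact measurements, bounded wormhole delays, and sources that dissipate energy at every non-Wardrop allocation. With this mitigation, the largest long-run average delay that an adversary can impose on a source equals its steady-state value.
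\end{abstract}

\section{Introduction}
\label{sec:intro}
A control loop that is closed over a wireless network is only as safe as the delay bound that the network can guarantee. The wormhole attack \cite{hu} threatens this bound without breaking any cryptography. The adversary offers a shortcut between two distant nodes, waits for the routing protocol to use it, and then delays or drops the packets that it receives.

Lee, Clark, Bushnell, and Poovendran \cite{lee} analyzed this attack by modeling the flow allocation, the link delays, and the mitigation as interconnected passive systems. The flows converge to a Wardrop equilibrium, and the delay at that equilibrium quantifies the attack. Their analysis of the out-of-band wormhole takes the wormhole's delay to be a fixed increasing function of its load, so that the adversary is itself passive. A real adversary is free to vary its behavior over time. The question left open in \cite{lee} is whether the steady state is nevertheless an equilibrium of a dynamic game between the network and the adversary.

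There are good reasons to expect at least an approximate positive answer. The sources only ever move traffic toward faster paths. A wormhole that becomes slow loses its traffic. In equilibrium, adding $k$ links to a network with one source and one destination multiplies the delay by at most $k+1$, whatever the size of the network \cite{lin}.

In this paper, we show that this expectation fails for every passive two-path law, and we give a mitigation under which it holds exactly. Our contributions are as follows.
\begin{itemize}
\item For every continuous memoryless passive law governing the split of traffic between two paths, we construct networks in which one periodically switching wormhole raises the delay of a control flow above any prescribed level. The high delay persists at all large times and from every interior initial allocation. No static wormhole causes a comparable effect (Theorem \ref{thm:main}).
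\item If the law satisfies a scaling condition, the amplification is exponential in the number of links. The condition holds for all laws that are homogeneous in the delays, including the law of \cite{lee} applied to unit-rate flows.
\item For a single source that follows the replicator dynamics, we show that the factor $2$ of \cite{lin} for one added link becomes exponential when the delay of that link varies in time (Theorem \ref{thm:single}). We also extend the attack to score-based laws with lagged or smoothed measurements, when all delays are scaled down sufficiently (Corollary \ref{cor:memory}).
\item We show that a local energy test on each link reduces the dynamic game to the static one (Theorem \ref{thm:mitigation}). This result allows any topology and any number of sources, paths, and wormholes. It assumes time-invariant valid links, exact measurements, a known bound on wormhole delay, and sources that dissipate energy away from Wardrop equilibria.
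\end{itemize}
The negative results are worst-case statements. The networks depend on the law, their delay functions are steep, their source rates differ by many orders of magnitude, and the constant in the exponent is very small. They show that passivity of the sources, combined with a steady-state analysis, cannot by itself certify a delay bound.

Section \ref{sec:related} reviews earlier work, and Section \ref{sec:model} defines the game. Section \ref{sec:attack} constructs the attack, and Section \ref{sec:extensions} derives its consequences. Section \ref{sec:mitigation} analyzes the mitigation, and Section \ref{sec:conclusion} concludes. The two longest proofs are in the appendices.

\section{Related Work}
\label{sec:related}
Passivity was used to analyze network flow control in \cite{wen}, and was applied to wormholes in \cite{lee}. The inequality satisfied by the sources in \cite{lee} is known as positive correlation in population games \cite{sandholm}. It is closely related to counterclockwise dynamics \cite{angeli} and to $\delta$-passivity \cite{fox}. These theories give convergence when the costs satisfy a matching passivity condition. Our adversary violates that condition on one link.

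The closest quantitative result is the bound on Braess's paradox due to Lin, Roughgarden, Tardos, and Walkover \cite{lin}. For one source, one destination, and continuous nondecreasing delays, deleting $k$ links reduces the equilibrium delay by a factor of at most $k+1$. They also show that with two source-destination pairs, one link can have an exponential effect already in equilibrium. In our networks every equilibrium is benign, and the amplification is entirely dynamic. Braess's paradox for flows over time \cite{macko} and the cost of approximate equilibria \cite{cheng} have also been studied, but without an adversary.

Discrete-time learning with large steps can be chaotic and inefficient in routing games \cite{chotibut,piliouras}. Our sources adapt in continuous time and always move in an improving direction. Attacks that corrupt or withhold the information available to routing algorithms are studied in \cite{pan1,pan2}. Our sources observe all delays correctly. It is known from auctions and repeated games that a time-varying strategy can earn more against a no-regret learner than any fixed strategy \cite{braverman,deng}. We are not aware of an earlier result in which a small variation of one cost is amplified without bound against a whole class of routing laws.

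Two ideas are borrowed from other fields. Our amplifier follows the principle of the Marx generator, in which capacitors are charged in parallel and discharged in series. That even passive RC networks can have voltage gain above one goes back to \cite{epstein}. Our mitigation is a passivity observer in the sense of Hannaford and Ryu \cite{hannaford}. Testing a passivity inequality has also been proposed for detecting actuator attacks in multi-agent systems \cite{detect}. What we add is that, in routing, this test recovers the exact value of the static game.

\section{Preliminaries}
\label{sec:model}
This section describes the network, the adversary, and the game between them.

\subsection{Network Model}
Each source $S_i$ divides a constant rate $r_i$ among a set $\mathcal P_i$ of simple paths to its destination. We write $r_P$ for the rate on path $P$, $\mathbf r$ for the vector of path rates, and $r_l$ for the load of link $l$. A valid link has delay $d_l=f_l(r_l)$, where $f_l$ is continuous, nonnegative, and nondecreasing. The delay of a path is $q_P=\sum_{l\in P}d_l$. An allocation is a \emph{Wardrop equilibrium} if every source uses only paths of minimum delay.

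For a source with two paths, let $\theta$ be the fraction of its traffic on path 1. Then $q^T\dot{\mathbf r}=r_i(q_1-q_2)\dot\theta$, so the strict passivity inequality $q^T\dot{\mathbf r}<0$ of \cite{lee} becomes a sign condition.

\begin{definition}
A \emph{passive law} is an equation $\dot\theta=V(\theta,q_1,q_2)$, where $V:(0,1)\times\mathbb R_{\geq0}^2\to\mathbb R$ is continuous and
\[
(q_2-q_1)V(\theta,q_1,q_2)>0\qquad\text{whenever }q_1\neq q_2 .
\]
Let $F(q_1,q_2)=V(\frac12,q_1,q_2)$. The law is \emph{regular} if
\begin{equation}
\label{eq:regular}
\limsup_{A\to\infty}\ \frac{\max\{|F(q)|:q\in[0,9A]^2\}}{\min\{|F(q)|:q\in[0,9A]^2,\ |q_1-q_2|\geq A/2\}}<\infty .
\end{equation}
\end{definition}

By continuity, $F$ vanishes when $q_1=q_2$. If $F$ is positively homogeneous, the ratio in (\ref{eq:regular}) is constant. Hence the replicator law $V=\theta(1-\theta)(q_2-q_1)$ and the Smith and Brown--von Neumann--Nash laws \cite{sandholm} are regular. So are saturating laws such as $V=\theta(1-\theta)\tanh(q_2-q_1)$.

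For a flow of unit rate, the law of \cite{lee} is $V=q_2-q_1$. To apply our results to this law, read a source of integer rate $r_i$ as $r_i$ unit flows that share a node and an initial split. The number of flows is then much larger than the number of links.

\subsection{Adversary Model}
The adversary controls $k$ wormhole links and chooses their delays $p(t)\in[p_{\min},p_{\max}]^k$, where $p_{\min}\geq0$. An \emph{attack} is any measurable function $p(\cdot)$, which may be generated by feedback. In \cite{lee}, a wormhole with propagation time $\alpha$ that drops a fraction $\Phi$ of its packets has delay $\alpha/(1-\Phi)$. Switching between two close delays therefore requires only switching between two close drop rates. As in the analytical model of \cite{lee}, each wormhole is a separate link. We do not model the load that an in-band tunnel places on valid links.

\subsection{The Dynamic Game}
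The network first commits to its routing law and mitigation. The adversary then chooses an attack and receives
\begin{equation}
\label{eq:payoff}
\limsup_{T\to\infty}\frac1T\int_0^T J(\mathbf r(t),p(t))\,dt ,
\end{equation}
where $J$ is continuous and nondecreasing in $p$. The main example is the mean delay $\sum_{P\in\mathcal P_i}r_Pq_P/r_i$ of a source. The utility of \cite{lee}, which adds the rate of dropped packets to a function of the attracted flow, is another example when that function is continuous.

A \emph{steady state} is a pair $(\mathbf r,p)$ such that $\mathbf r$ is a Wardrop equilibrium for the constant wormhole delays $p$. This includes the equilibria produced by load-dependent wormhole delays. The steady states form a nonempty compact set $\mathcal W$, and the \emph{steady-state value} is $J^*=\max_{\mathcal W}J$. The question is whether (\ref{eq:payoff}) can exceed $J^*$.

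\section{Delay Amplification by One Wormhole}
\label{sec:attack}
In this section, we fix a passive law $V$ and numbers $0<p^-<p^+<L$. We first describe a family of networks built from identical components, and bound their steady-state delays. We then identify the limiting dynamics of a component, and combine components into a stage that doubles the amplitude of a square wave.

\subsection{Construction of the Network}
The network has one destination $D$ and depends on a small parameter $\delta$, the reciprocal of an integer. A \emph{tap} is a node with a unique path to $D$, and its delay is the delay of that path. The node $D$ is a tap with delay zero. A \emph{constant tap} is a node joined to $D$ by a link of constant delay at most $p^+$.

A \emph{cell} is attached to two existing taps, its \emph{base} $U$ and its \emph{drive} $X$, whose delays we denote by $u$ and $v$. It consists of a new source $S$, a new tap $Y$, and the links $(S,Y)$, $(Y,U)$, and $(S,X)$. The source has exactly two paths. Path 1 passes through $Y$ and $U$, and path 2 begins with $(S,X)$. The \emph{state} of the cell is
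\[
z=(\theta-\tfrac12)/\delta .
\]
The cell has a \emph{height} $a>0$, a \emph{threshold} $b$, and a \emph{range} $Z$, with $0\leq b\leq Z$. Let $\sigma(x)=\min\{1,\max\{x,0\}\}$. The \emph{nominal delays} of $(Y,U)$, $(S,Y)$, and $(S,X)$ are, respectively,
\begin{equation}
\label{eq:nominal}
g(z)=a\,\sigma\Big(\frac{z-b}{\delta}\Big),\qquad
h(z)=B\,\sigma\Big(\frac{z-Z}{\delta}-1\Big),\qquad
\bar h(z)=B\,\sigma\Big(-\frac z\delta\Big).
\end{equation}
Here $B$ is $2+p^+$ plus the sum of the heights of all cells. The function $g$ switches on when $z$ passes $b$, while $h$ and $\bar h$ confine $z$ approximately to $[0,Z]$.

The first cell, called the \emph{entry cell}, is different. Its base is $D$, and its path 2 is the wormhole link $(S,D)$. It has $h=\bar h=0$, $b=Z=0$, and a height $a_0\in(p^+,L)$. The attack is
\begin{equation}
\label{eq:attack}
p(t)=\begin{cases}p^+,& t\bmod\delta\in[0,\delta/2),\\ p^-,&\text{otherwise.}\end{cases}
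\end{equation}

A \emph{design} is a list of $N$ cells, together with their attachments and parameters, that does not depend on $\delta$. Given a design, the $j$th source has rate
\[
r_j=(2\delta^{-3})^{N-j}.
\]
We turn (\ref{eq:nominal}) into functions of the link load $x$. On $(Y,U)$ and $(S,Y)$ we substitute $z=(x/r_j-\frac12)/\delta$, and on $(S,X)$ we substitute $z=(\frac12-x/r_j)/\delta$. These functions are continuous and nondecreasing in $x$. We add $\delta x/(1+x)$ to every valid link to make them strictly increasing.

Among the links of cell $j$, only $(Y,U)$ carries traffic from other sources. Those sources come later in the list and have total rate at most $\delta^3r_j$. They therefore change the argument of $\sigma$ by at most $\delta$. Consequently, at every allocation,
\begin{equation}
\label{eq:accurate}
\text{the delay of each valid link is within $O(\delta)$ of its nominal value.}
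\end{equation}
Constants in $O(\delta)$ may depend on the design, but not on $\delta$ or on time. The analysis below uses the link delays only through (\ref{eq:accurate}) and their nonnegativity. In particular, for every cell other than the entry cell,
\begin{equation}
\label{eq:paths}
q_1=u+g(z)+h(z)+O(\delta),\qquad q_2=v+\bar h(z)+O(\delta).
\end{equation}

\subsection{Steady-State Analysis}
The following lemma shows that no static wormhole can do damage in these networks.

\begin{lemma}
\label{lem:static}
Fix a design and let $\delta$ be sufficiently small. In every Wardrop equilibrium, with any wormhole delay or with the wormhole removed, all taps and all used paths have delay at most $L$.
\end{lemma}
\begin{IEEEproof}
The constant taps and path 1 of the entry cell have delay at most $a_0+O(\delta)$. Consider any other cell. If $z\leq0$, then $g=h=0$ and $q_1=u+O(\delta)$. If $z>0$, then path 1 is used and $\bar h=0$, so $q_1\leq q_2=v+O(\delta)$. In both cases $q_1\leq\max\{u,v\}+O(\delta)$. The delay of the new tap and the delay of every used path of $S$ are at most $q_1$. By induction, all these delays are at most $a_0+O(\delta)$, which is below $L$ for small $\delta$.
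\end{IEEEproof}

\subsection{Limiting Dynamics of a Cell}
We now apply the attack (\ref{eq:attack}). In the time variable $s=t/\delta$, the attack has period one and
\begin{equation}
\label{eq:rescaled}
\frac{dz}{ds}=V(\tfrac12+\delta z,q_1,q_2).
\end{equation}
Every tap has delay at most $B-2+O(\delta)$. Thus, for small $\delta$, we have $q_1-q_2\geq1$ when $z\geq Z+2\delta$, and $q_2-q_1\geq1$ when $z\leq-\delta$. The entry cell satisfies the same inequalities with a smaller positive constant in place of $1$, because $0<p^-\leq p(t)\leq p^+<a_0$. By continuity and the sign condition, a trajectory that starts with all $\theta_j\in(0,1)$ stays in a compact part of the interior. After a finite time, each state enters its \emph{trapping interval} $[-\delta,Z+2\delta]$ and remains there.

As $\delta\to0$, a cell behaves like the following hybrid system. A \emph{signal} is a nonnegative step function of $s$ with period one. We ignore its values at its finitely many jumps per period.

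\begin{definition}
\label{def:ideal}
Let $u$ and $v$ be signals. An \emph{ideal trajectory} of a cell is a continuous function $z:\mathbb R\to[0,Z]$ that obeys the following rule on each interval where $u$ and $v$ are constant. Its \emph{target} is $Z$ if $v>u+a$, is $0$ if $v<u$, and is $b$ otherwise. Until it reaches the target, it moves with velocity $F(u,v)$ when $z<b$ and $F(u+a,v)$ when $z>b$, crossing $b$ without pause if $b$ is not the target. Once at the target, it stays there. The \emph{output} is
\[
y=\begin{cases}u,&z<b,\\ \med\{u,v,u+a\},&z=b,\\ u+a,&z>b,\end{cases}
\]
where $\med$ denotes the median. The cell is \emph{determinate} if it has exactly one ideal trajectory.
\end{definition}

By the sign condition, these velocities never point away from the target, so the rule determines the future from the present. A cell is therefore determinate if, from every initial state, it reaches one common state at a fixed phase of each later period. The trajectory of a determinate cell is periodic and piecewise linear, and its output is again a signal.

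We assign the signal $p$ to the tap of the entry cell, with ideal state zero, and constant signals to $D$ and the constant taps. A design is determinate if each subsequent cell is determinate for the signals already assigned to its base and drive. Its output is then assigned to its tap.

\begin{lemma}
\label{lem:limit}
Fix a determinate design and a sequence $\delta_n\to0$. For each $n$, take a solution of (\ref{eq:rescaled}) satisfying (\ref{eq:accurate}), and shift $s$ by an integer so that all states are in their trapping intervals for $s\geq-n$. Then every state converges locally uniformly to its ideal trajectory. The delay of every tap converges in $L^1_{\mathrm{loc}}$ to the signal assigned to it.
\end{lemma}

The proof is in Appendix \ref{app:limit}. The simplest determinate cell is the \emph{clipping cell}, which has $b=Z=0$ and output $\med\{u,v,u+a\}$. If $a\geq v-u$ at all times, its output is $\max\{u,v\}$.

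\subsection{Doubling the Amplitude}
A \emph{square wave} takes one value for half of each period and another value for the other half. A \emph{$(c,A)$-pair} consists of two taps whose signals are square waves with values $c$ and $c+A$, shifted from each other by half a period. We first obtain a pair from the wormhole.

\begin{lemma}
\label{lem:start}
There is a determinate design with five cells that contains a $(c_0,A_0)$-pair, where $A_0>0$ and $p^-<c_0<c_0+A_0<p^+$.
\end{lemma}
\begin{IEEEproof}
Suppose that a tap carries a square wave equal to $v^+$ on $(0,\frac12)$ and to $v^-$ on $(\frac12,1)$, where $v^-<v^+\leq p^+$. The function $F(u,v^+)+F(u,v^-)$ is positive at $u=v^-$ and negative at $u=v^+$. Hence there is $u\in(v^-,v^+)$ with
\[
\alpha:=F(u,v^+)=-F(u,v^-)>0 .
\]
Choose $a>0$ so small that $u+a<v^+$ and the speeds $\beta^\pm=|F(u+a,v^\pm)|$ satisfy $\beta^-<2\beta^+$. Attach a cell of height $a$, with the constant $u$ as base and the square wave as drive. Set $b=\alpha/6$ and $Z=b+\beta^-/6$.

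The state needs time $\frac16+\frac{\beta^-}{6\beta^+}<\frac12$ to rise from $0$ to $Z$, and time $\frac13$ to return. The cell is therefore determinate, and its state crosses $b$ at times $\frac16$ and $\frac23$. Its output is a square wave with values $u$ and $u+a$, delayed by $\frac16$.

Apply this step three times, starting from the tap of the entry cell. The result is a square wave delayed by $\frac12$, with values $c_0$ and $c_0+A_0$ inside $(p^-,p^+)$. A clipping cell with constant base $c_0$, height $A_0$, and drive $p$ supplies the other member of the pair.
\end{IEEEproof}

The next proposition is the main step. Its idea is that a cell whose state is above the threshold cannot switch off at once, since it must first move traffic across a flat part of its delay function. We place ten cells in series and switch them on in turn, beginning with the one farthest from $D$. Each cell sees a low delay downstream at the moment it switches on. The cells that are already on have no time to react, so for a short interval all ten heights add up. We repeat this at many phases, take the maximum, and reshape the result into a square wave.

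\begin{proposition}
\label{prop:double}
Suppose that a determinate design contains a $(c,A)$-pair. Let $\mu>0$ and $K\geq1$ be such that, for $q\in[0,c+6A]^2$,
\begin{equation}
\label{eq:speeds}
|F(q)|\leq K\mu,\qquad\text{and}\qquad |F(q)|\geq\mu\ \text{ if }|q_1-q_2|\geq A/2 .
\end{equation}
By adding $O(K^{11})$ cells, we obtain a determinate design that contains
\begin{enumerate}
\item a \emph{holding cell} with base $D$ and height $c+2A$, whose ideal state always exceeds its threshold by at least $\mu/5$, and
\item a $(c+2A,2A)$-pair.
\end{enumerate}
\end{proposition}

The proof is in Appendix \ref{app:double}. Numbers $\mu$ and $K$ satisfying (\ref{eq:speeds}) exist for every passive law, by compactness.

\subsection{Delay under the Periodic Attack}
Iterating Proposition \ref{prop:double} gives the main result.

\begin{theorem}
\label{thm:main}
Let $V$ be a passive law, let $0<p^-<p^+<L$, and let $M\geq2L$. There is an acyclic network with one destination, one wormhole link, and continuous strictly increasing delay functions on the valid links, with the following properties. One source, the \emph{control flow}, has a single path, which consists of a valid link. Every other source has exactly two paths and follows $V$.
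\begin{enumerate}
\item In every Wardrop equilibrium, with any wormhole delay or with the wormhole removed, every source has delay at most $L$.
\item Under the periodic attack (\ref{eq:attack}), on every trajectory whose initial splits lie in $(0,1)$, the control flow has delay at least $M$ at all sufficiently large times.
\item If $V$ is regular, the network has at most $C\log(M/L)$ links, where $C$ depends only on $V$, $p^-$, $p^+$, and $L$.
\end{enumerate}
The rate of the control flow can be chosen freely after the other rates are fixed.
\end{theorem}
\begin{IEEEproof}
Start from Lemma \ref{lem:start} and apply Proposition \ref{prop:double} repeatedly. After $j$ applications we have a $(c_j,A_j)$-pair with
\[
A_j=2^jA_0,\qquad c_j=c_{j-1}+2A_{j-1}.
\]
Hence $A_j\leq c_j\leq L+2A_j$ for $j\geq1$. Let $m$ be the least integer with $A_m>M$. End the design at the holding cell of the $m$th application, whose height is $c_m>M$.

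Let the control flow start at the tap $Y$ of this last cell, so that its path is the link $(Y,D)$. If its rate is $r_0$, replace $x$ by $x-r_0$ in the part of that link's delay function that comes from $g$. Then (\ref{eq:accurate}) still holds, whatever the value of $r_0$. Part 1 follows from Lemma \ref{lem:static}.

Suppose that part 2 fails for arbitrarily small $\delta$. Then there are $\delta_n\to0$ and trajectories on which the delay of $Y$ is below $M$ at arbitrarily late times. Shift each trajectory as in Lemma \ref{lem:limit}, so that one such time lies in $[0,1]$. The state of the last cell converges uniformly on $[0,1]$ to its ideal trajectory, which stays a fixed positive distance above the threshold. For large $n$, we therefore have $g=c_m$ throughout $[0,1]$. The delay of $Y$ is then $c_m+O(\delta_n)>M$, a contradiction.

For part 3, note that $c_j+6A_j\leq9A_j$ once $A_j\geq L$. By (\ref{eq:regular}), one value of $K$ works for all but finitely many $j$, and hence one value works for all $j$. The design thus has $O(m)=O(\log(M/L))$ cells. Each cell has three links, and there are three constant taps.
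\end{IEEEproof}

Take $J$ to be the delay of the control flow. Theorem \ref{thm:main} then gives $J^*\leq L$, while a fixed periodic attack earns at least $M$. No attack that leads to a steady state is a best response, or even within a bounded factor of one. The control flow may carry almost all of the traffic, and $p^+-p^-$ may be arbitrarily small. The proof of part 2 only needs (\ref{eq:accurate}) to hold from some time on, a fact that we use next.

\section{Extensions and Impact on a Physical System}
\label{sec:extensions}
In this section, we transfer the attack to a single source and to laws with memory. We then consider the controlled plant.

\subsection{A Single Source}
With one source of rate $R$, the replicator dynamics are
\[
\dot r_P=r_P(\bar q-q_P),\qquad \bar q=\frac1R\sum_Pr_Pq_P .
\]
They are the continuous-time form of multiplicative weights. In this setting the static bound of \cite{lin} applies, so one added link can at most double the equilibrium delay.

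\begin{theorem}
\label{thm:single}
Fix $0<p^-<p^+<L$. For every $M\geq2L$ there is a network with one source, one destination, one wormhole, and $O(\log(M/L))$ links and paths, with the following properties. Every Wardrop equilibrium, with any wormhole delay or with the wormhole removed, has delay at most $L$. Under the attack (\ref{eq:attack}), every replicator trajectory with positive initial path rates satisfies
\[
\liminf_{T\to\infty}\frac1T\int_0^T\bar q(t)\,dt\geq M .
\]
\end{theorem}
\begin{IEEEproof}
Take the network of Theorem \ref{thm:main} for the two-path replicator law, with $r_0=\delta^3r_N$. Add a source of rate $R=\sum_{j=0}^Nr_j$, and join it to each old source by an \emph{access link}. The old sources become ordinary nodes. Let $m_j$ be the load of access link $j$, and let $\psi_j=m_j/r_j$. Give this link the delay $H\sigma((\psi_j-1)/\zeta)$, where $H-1$ bounds all path delays of the old network under the attack.

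Let $\Omega=\log(\max_j\psi_j/\min_j\psi_j)$. Since $\sum_jr_j\psi_j=\sum_jr_j$, we have $\min_j\psi_j\leq1\leq\max_j\psi_j$. For the same reason, we can choose $\zeta>0$ so small that $\max_j\psi_j\leq1+\zeta$ implies $\Omega<\delta^3$. Define $\theta_j$ as the fraction of $m_j$ on path 1. Whenever $\Omega\leq\delta^3$, we have $\psi_j=1+O(\delta^3)$, and hence (\ref{eq:accurate}) holds on the old links.

At a Wardrop equilibrium, some access link has $\psi_j\leq1$ and lies on a path of delay at most $H-1$. Hence no access link has $\psi_j\geq1+\zeta$, and so $\Omega<\delta^3$. The traffic of each access link is in equilibrium among its own paths, so Lemma \ref{lem:static} applies. Using an access link with zero delay, we see that the common equilibrium delay is at most $L$.

Along a trajectory, each $\theta_j$ follows the two-path replicator law. Moreover,
\[
\frac{d}{dt}\log\frac{\psi_i}{\psi_j}=\bar q_j-\bar q_i ,
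\]
where $\bar q_j$ is the mean delay of the traffic on access link $j$. If $\Omega\geq\delta^3$, every index maximizing $\psi$ has mean delay at least $H$, and every minimizing index has mean delay at most $H-1$. Thus $\dot\Omega\leq-1$ at almost every such time, and eventually $\Omega\leq\delta^3$ forever.

By the proof of Theorem \ref{thm:main}, the path $P$ that extends the path of the control flow eventually has $q_P\geq M$. Its rate $r_0\psi_0$ is bounded above and away from zero. Therefore $\int_0^T(\bar q-q_P)\,dt=\log(r_P(T)/r_P(0))$ is bounded, which proves the claim.
\end{IEEEproof}

\subsection{Laws with Memory}
Let $\chi:\mathbb R\to(0,1)$ be a $C^1$ bijection with positive bounded derivative. Consider sources that choose their split from a score, according to
\begin{equation}
\label{eq:score}
\theta=\chi(\varphi+e),\qquad\dot\varphi=q_2-q_1,\qquad |e(t)|\leq C_0\sup_{t'\leq t}|q_2(t')-q_1(t')| .
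\end{equation}
The term $e$ covers a fixed measurement lag or first-order smoothing, started from rest, as well as an anticipatory term proportional to $q_2-q_1$.

\begin{corollary}
\label{cor:memory}
The conclusions of Theorem \ref{thm:main}, including the logarithmic size bound, hold for sources satisfying (\ref{eq:score}), with $p^-$, $p^+$, $L$, and $M$ multiplied by a sufficiently small $\lambda>0$ and with attack period $\delta/\lambda$.
\end{corollary}
\begin{IEEEproof}
The variable $\tilde\theta=\chi(\varphi)$ follows the regular passive law $V=\chi'(\chi^{-1}(\tilde\theta))(q_2-q_1)$. Build the network for this law, multiply all delays by $\lambda$, and divide the period by $\lambda$. If we measure delays in units of $\lambda$ and time in units of $1/\lambda$, then $\tilde\theta$ still follows $V$. The link delays are bounded, so $|\theta-\tilde\theta|\leq\delta^3$ for small $\lambda$. Then (\ref{eq:accurate}) holds with the states defined from $\tilde\theta$, and the proof of part 2 applies. Parts 1 and 3 are unaffected by the scaling.
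\end{IEEEproof}

\subsection{Impact on the Plant}
Suppose that the control flow of Theorem \ref{thm:main} carries all measurements of the scalar plant $dx=(\kappa x+u_c)\,dt+dw$, where $\kappa\geq0$ and $w$ is a standard Brownian motion. The case $\kappa=0$ is the integrator simulated in \cite{lee}. For large $t$, the input $u_c$ on $[t-M,t]$ is independent of the noise on that interval. Hence every causal controller satisfies
\[
\mathbf E\,x(t)^2\geq\int_0^Me^{2\kappa t'}dt'\geq M .
\]
No choice of controller can therefore compensate for the attack. The defense has to act on the network.

\section{Passivity-Based Mitigation}
\label{sec:mitigation}
The attack works because a link that attracts traffic when it is fast and sheds traffic when it is slow supplies energy to the sources in every cycle. A valid link cannot do this. In this section, we meter that energy. The network is now arbitrary, with total source rate $R$ and with $k$ wormholes at unknown locations.

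\subsection{Model of Mitigation}
For each link, the network maintains the number
\begin{equation}
\label{eq:meter}
E_l(t)=r_l(0)d_l(0)+\int_0^td_l(t')\,\dot r_l(t')\,dt' .
\end{equation}
Link $l$ is \emph{flagged} at time $T_l=\inf\{t:E_l(t)<0\}$. Its \emph{price} $\hat d_l$ equals its measured delay $d_l$ up to time $T_l$, and equals $p_{\max}$ afterwards. As in \cite{lee}, the sources respond to prices in place of delays. The rule needs no knowledge of the functions $f_l$ or of the routing law.

Let $\hat q_P=\sum_{l\in P}\hat d_l$. We assume that $\mathbf r(t)$ is feasible and locally absolutely continuous, and that almost everywhere
\begin{equation}
\label{eq:dissipation}
\hat q^T\dot{\mathbf r}\leq-\Gamma(\mathbf r,\hat d).
\end{equation}
Here $\Gamma$ is nonnegative and lower semicontinuous, and it vanishes only if $\mathbf r$ is a Wardrop equilibrium for the prices $\hat d$. The law of \cite{lee} satisfies (\ref{eq:dissipation}) with
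\[
\Gamma=\sum_i\ \sum_{P\in\mathcal P_i:\,r_P>0}\Big(\hat q_P-\min_{P'\in\mathcal P_i}\hat q_{P'}\Big)^2 .
\]
The Smith dynamics also satisfy the assumption. The replicator dynamics do not, because they have rest points on the boundary that are not Wardrop equilibria.

\subsection{Value of the Mitigated Game}
\begin{theorem}
\label{thm:mitigation}
Under (\ref{eq:dissipation}) and the mitigation (\ref{eq:meter}), the following statements hold.
\begin{enumerate}
\item No valid link and no wormhole with constant delay is ever flagged.
\item For every attack,
\[
\int_0^\infty\Gamma\,dt\leq E_0:=\sum_{l\text{ valid}}r_l(0)f_l(r_l(0))+2kRp_{\max}.
\]
\item For every $\eta>0$, the total time during which $J>J^*+\eta$ is bounded by a constant that does not depend on the attack. In particular, the payoff (\ref{eq:payoff}) is at most $J^*$.
\item If $J$ is the mean delay of a source, then a constant attack has payoff exactly $J^*$.
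\end{enumerate}
\end{theorem}
\begin{IEEEproof}
If $d_l=f_l(r_l)$ with $f_l$ nonnegative and nondecreasing, then
\[
E_l(t)=r_l(0)f_l(r_l(0))+\int_{r_l(0)}^{r_l(t)}f_l(x)\,dx\geq\int_0^{r_l(t)}f_l(x)\,dx\geq0 .
\]
This proves part 1.

For $t\leq T_l$, we have $\int_0^t\hat d_l\dot r_l\geq-r_l(0)d_l(0)$. After $T_l$ the price is constant, so the integral can decrease by at most a further $Rp_{\max}$. Only wormholes are flagged, and they satisfy $r_l(0)d_l(0)\leq Rp_{\max}$. Since $\hat q^T\dot{\mathbf r}=\sum_l\hat d_l\dot r_l$, summing over the links and using (\ref{eq:dissipation}) gives part 2.

Let $\hat p\in[p_{\min},p_{\max}]^k$ be the vector of wormhole prices. The prices of valid links equal their delays, so $\Gamma$ is a lower semicontinuous function of $(\mathbf r,\hat p)$ that is positive outside $\mathcal W$. The set $\{J\geq J^*+\eta\}$ is compact and disjoint from $\mathcal W$. Hence $\Gamma\geq\Gamma_\eta$ on this set for some $\Gamma_\eta>0$, and $(\mathbf r,\hat p)$ spends time at most $E_0/\Gamma_\eta$ there. Finally, $p\leq\hat p$ implies $J(\mathbf r,p)\leq J(\mathbf r,\hat p)$. Since $J$ is bounded, part 3 follows.

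For part 4, let $(\mathbf r^*,p^*)\in\mathcal W$ attain $J^*$. Suppose that $\mathbf r$ is another Wardrop equilibrium for $p^*$. Adding the two equilibrium inequalities gives
\[
\sum_{l\text{ valid}}\big(f_l(r_l)-f_l(r_l^*)\big)(r_l-r_l^*)\leq0 .
\]
Every term is nonnegative, so the two equilibria have the same link delays, and hence $J(\mathbf r,p^*)=J^*$. Under the constant attack $p^*$, no link is flagged. Applying the argument of part 3 to the compact set $\{\mathbf r:|J(\mathbf r,p^*)-J^*|\geq\eta\}$ shows that the time average of $J$ converges to $J^*$.
\end{IEEEproof}

Theorem \ref{thm:mitigation} gives the positive answer to the question of \cite{lee} for the mitigated network. Against the delay of any source, a constant wormhole is a best response among all attacks. The test is also complete as a detector for sources satisfying (\ref{eq:dissipation}). An attack that never triggers it produces the same trajectory with or without mitigation. Hence every attack that earns more than $J^*$ in the unprotected network must drive some $E_l$ below zero.

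\section{Conclusion}
\label{sec:conclusion}
We studied whether the steady state of a passive flow allocation describes what an adaptive wormhole adversary can achieve. For every continuous memoryless passive two-path law, we constructed networks in which it does not. One wormhole with an arbitrarily small periodic variation in delay causes a sustained delay that exceeds every steady state by an arbitrary factor. For regular laws, this factor is exponential in the number of links. We then showed that metering the energy supplied by each link restores the steady-state value, provided that the sources dissipate energy at every non-Wardrop allocation.

Several questions remain open. We have not determined the best exponent, or the amplification that is possible when source rates are comparable and delay functions have bounded slope. The mitigation assumes exact measurements and valid links whose delay functions do not change. Extending it to noisy links, and to in-band tunnels that load valid links, would be needed for deployment.

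\appendices
\section{Proof of Lemma \ref{lem:limit}}
\label{app:limit}
We use induction over the cells. The claim is immediate for $D$ and the constant taps. Fix a cell other than the entry cell, and write $z_n$ for its state. The path delays are uniformly bounded and $\delta_nz_n\to0$. By (\ref{eq:rescaled}) and the continuity of $V$,
\begin{equation}
\label{eq:speed}
z_n'=F(q_1,q_2)+o(1)
\end{equation}
uniformly on $s\geq-n$. The functions $z_n$ are thus uniformly Lipschitz. Every subsequence has a further subsequence that converges locally uniformly to some $z:\mathbb R\to[0,Z]$.

\emph{The limit is an ideal trajectory.} Work on a bounded interval where the signals $u$ and $v$ assigned to the base and drive are constant. By (\ref{eq:paths}) and the induction hypothesis,
\[
q_1=u+g(z_n)+h(z_n)+o(1),\qquad q_2=v+\bar h(z_n)+o(1),
\]
where the errors are bounded and tend to zero in $L^1$. On each compact subinterval where the condition in the first column holds, we have for large $n$:
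\[
\begin{array}{lll}
z<Z:& h=0,& q_2-q_1\geq v-u-a-o(1),\\
z<b:& g=h=0,& q_2-q_1\geq v-u-o(1),\\
z>b:& g=a,\ \bar h=0,& q_1-q_2\geq u+a-v-o(1),\\
z>0:& \bar h=0,& q_1-q_2\geq u-v-o(1).
\end{array}
\]
Where $0<z<b$, the path delays converge to $(u,v)$, so (\ref{eq:speed}) gives $z'=F(u,v)$. Where $b<z<Z$, it gives $z'=F(u+a,v)$ in the same way. It remains to check the behavior at $0$, $b$, and $Z$. We use the fact that $|F|$ is bounded away from zero on compact sets where $q_1\neq q_2$.

If $v>u+a$, the first row shows that $z'$ has a positive lower bound wherever $z<Z$. Thus $z$ does not pause before reaching $Z$, and cannot leave $Z$. If $v<u$, the last row gives the symmetric statement with target $0$.

If $u\leq v\leq u+a$, the two middle rows show that $z$ is nondecreasing wherever $z<b$ and nonincreasing wherever $z>b$. Hence it cannot leave $b$. Below $b$, its speed has a positive lower bound unless $v=u$. In that case $z'=0$ almost everywhere on $\{z<b\}$, as Definition \ref{def:ideal} requires. The case $v=u+a$ above $b$ is symmetric.

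So $z$ is an ideal trajectory. Since the cell is determinate, the whole sequence $z_n$ converges to it.

\emph{The delay of the tap converges.} This delay is $u+g(z_n)+o(1)$. Where $z\neq b$, it clearly converges to the output. Consider an interval $I$ on which $z\equiv b$ and $u,v$ are constant. Define
\[
G_n=g+h-\bar h+u-v,\qquad\Psi_n(x)=\int_b^xG_n(x')\,dx' .
\]
The functions $G_n$ are uniformly bounded and $z_n\to b$, so $\Psi_n(z_n)\to0$ uniformly on $I$. Since $G_n(z_n)=q_1-q_2+o(1)$ in $L^1(I)$, equation (\ref{eq:speed}) gives
\[
\int_I(q_2-q_1)F(q_1,q_2)\,ds=-\int_I\frac{d}{ds}\Psi_n(z_n)\,ds+o(1)\longrightarrow0 .
\]
The integrand on the left is nonnegative, and is bounded away from zero whenever $|q_1-q_2|$ is. Hence $q_1-q_2\to0$ in measure, which means that $g+h-\bar h\to v-u$ in measure along $z_n$.

By (\ref{eq:nominal}), $h>0$ implies $g=a$ and $\bar h=0$, while $\bar h>0$ implies $g=h=0$. Thus $g=\med\{0,g+h-\bar h,a\}$. It follows that the delay of the tap converges in measure to $\med\{u,v,u+a\}$. Since it is bounded, it also converges in $L^1(I)$.

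For the entry cell, $z_n\to0=b$ because of the trapping interval. The last argument applies with $u=0$, $v=p$, and $h=\bar h=0$. It shows that the delay of the tap converges to $\med\{0,p,a_0\}=p$. \hfill$\blacksquare$

\section{Proof of Proposition \ref{prop:double}}
\label{app:double}
Shift time so that the signals $v,\bar v$ of the pair are
\[
(v,\bar v)=(c+A,\,c)\ \text{ on }(0,\tfrac12),\qquad (v,\bar v)=(c,\,c+A)\ \text{ on }(\tfrac12,1).
\]
When we attach a cell, we may choose which of its two paths the source calls path 1. Exchanging the names replaces $V$ by the passive law $-V(1-\theta,q_2,q_1)$, and hence replaces $F(q_1,q_2)$ by $-F(q_2,q_1)$. This preserves (\ref{eq:speeds}) and exchanges the speeds $F(c,c+A)$ and $|F(c+A,c)|$. For the new cells, we may therefore assume that
\begin{equation}
\label{eq:orient}
\alpha:=F(c,c+A)\leq|F(c+A,c)| .
\end{equation}
Set
\[
\gamma=\frac1{40K^2},\qquad\omega=\frac{\gamma}{(K+2)^9}.
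\]
Every velocity used below is a value of $F$ on $[0,c+6A]^2$, so (\ref{eq:speeds}) applies.

\emph{Step 1: A short pulse at a prescribed time.} Fix $s^*\in[\gamma,\frac12-\gamma]$. Attach ten cells of height $A/2$, all with drive $v$. Cell 1 has base $\bar v$, and the base of cell $i\geq2$ is the tap of cell $i-1$. Set
\[
s_i=s^*+\omega-\omega(K+2)^{i-1},\qquad b_i=\alpha s_i,\qquad Z_i=b_i+\mu\gamma .
\]
Then $0<s_{10}<\dots<s_1=s^*$. The output of cell $i$ lies between $\bar v$ and $\bar v+iA/2$.

On $(\frac12,1)$, each drive equals $c$ and each base is at least $c+A$. Each state therefore decreases at speed at least $\mu$ until it reaches zero, and $z_i<b_i$ on $(\frac12+\gamma,1)$. By induction on $i$, all bases and outputs equal $c+A$ on this last interval. By (\ref{eq:orient}), the states decrease there at speed at least $\alpha$. Since $s_i\leq\frac12-\gamma$, we obtain $z_i(1)=0$ from every initial state. Thus the ten cells are determinate.

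Now consider $(0,\frac12)$. By induction on $i$, the base of cell $i$ equals $c$ until time $s_{i-1}$, where we put $s_0=\frac12$. Hence $z_i(s)=\alpha s$ until $z_i$ reaches $b_i$ at time $s_i$. On $(s_i,s_{i-1})$ the state then increases at speed $F(c+A/2,c+A)\geq\mu$, unless it has reached $Z_i$. In particular, $z_1>b_1$ on $(s^*,\frac12)$. For $i\geq2$,
\[
z_i(s_{i-1})-b_i\geq\min\{\mu\gamma,\ \mu(s_{i-1}-s_i)\}=(K+1)\mu\omega(K+2)^{i-2}.
\]
The time from $s_{i-1}$ to $s^*+\omega$ is $\omega(K+2)^{i-2}$. During this time the state can decrease by at most $K\mu\omega(K+2)^{i-2}$. All ten states are therefore above their thresholds on $(s^*,s^*+\omega)$. On that interval, the output of cell 10 equals $c+5A$.

\emph{Step 2: Covering the period.} Repeat Step 1 for at most $\lceil1/(2\omega)\rceil$ values of $s^*$, chosen so that the intervals $[s^*,s^*+\omega]$ cover $[\gamma,\frac12-\gamma]$. Take the maximum of the outputs by using clipping cells of height $6A$. The resulting signal $y$ satisfies
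\begin{equation}
\label{eq:y}
c\leq y\leq c+6A,\qquad y\geq c+5A\ \text{ on }(\gamma,\tfrac12-\gamma),\qquad y=c+A\ \text{ on }(\tfrac12+\gamma,1).
\end{equation}
Exchanging the roles of $v$ and $\bar v$ gives the signal $\bar y(s)=y(s+\frac12)$. One more clipping cell gives $\max\{y,\bar y\}$.

\emph{Step 3: The holding cell.} Attach a cell with base $D$, drive $\max\{y,\bar y\}$, height $c+2A$, threshold $0$, and range $\mu/4$. The drive is at least $c+5A$ on two intervals of length $\frac12-2\gamma>\frac14$. On each of them, the state rises at speed at least $\mu$ until it reaches $\mu/4$. The cell is thus determinate. In each of the two remaining intervals, which have length $2\gamma$, the state loses at most $2\gamma K\mu\leq\mu/20$. Hence it is always at least $\mu/5$, and the output is the constant $c+2A$. This proves part 1.

\emph{Step 4: Restoring the square wave.} Attach a cell whose base is the tap of the holding cell, with drive $y$ and height $2A$. Its velocity is $F(c+2A,y)$ below the threshold and $F(c+4A,y)$ above it. Let $\tau=(2K+2)\gamma$, so that $\tau\leq\frac1{10}$. We choose $b$ and $Z$ so that the state crosses the threshold exactly at times $\tau$ and $\frac12+\tau$.

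Let $\xi$ start from $\xi(-\gamma)=0$ and move with velocity $F(c+2A,y(s))$, except that it is held at zero when this velocity would make it negative. Set $b=\xi(\tau)$. On $[-\gamma,\gamma]$ we have $\xi\leq2K\mu\gamma$. On $(\gamma,\tau)$, by (\ref{eq:y}), $\xi$ increases at speed at least $\mu$. Therefore $b\geq(2K+1)\mu\gamma$, and $\xi<b$ on $[-\gamma,\tau)$.

Similarly, let $\bar\xi$ start from $\bar\xi(\frac12-\gamma)=0$ and move with velocity $-F(c+4A,y(s))$, again held at zero when necessary. Set $Z=b+\bar\xi(\frac12+\tau)$. The same argument shows that $\bar\xi<Z-b$ on $[\frac12-\gamma,\frac12+\tau)$. Moreover,
\[
Z\leq2K\mu(\tau+\gamma)\leq10K^2\mu\gamma=\mu/4 .
\]

By (\ref{eq:y}), the state moves toward $Z$ at speed at least $\mu$ on $(\gamma,\frac12-\gamma)$. It moves toward $0$ at speed at least $\mu$ on $(\frac12+\gamma,1-\gamma)$. Both intervals are longer than $\frac14$. Every ideal trajectory is thus at $Z$ at time $\frac12-\gamma$ and at $0$ at time $1-\gamma$, so the cell is determinate. Its trajectory equals $\xi$ on $[-\gamma,\tau]$ and $Z-\bar\xi$ on $[\frac12-\gamma,\frac12+\tau]$. The output is therefore $c+4A$ on $(\tau,\frac12+\tau)$ and $c+2A$ on the rest of the period.

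An identical cell with drive $\bar y$ produces the same square wave, shifted by half a period. The two taps form a $(c+2A,2A)$-pair, which proves part 2. The total number of new cells is $O(1/\omega)=O(K^{11})$. \hfill$\blacksquare$

\end{document}
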